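\documentclass[letterpaper,10pt]{amsart}
\usepackage{amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cum}{\operatorname{cum}_4}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cvlaw}{\overset{\mathcal{L}}{\rightarrow}}

\begin{document}

\title[The two-sample problem on high-dimensional tori]{On the range of normal approximation for the two-sample problem on high-dimensional tori}
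\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The needlet $U$-statistic of Bourguin and Durastanti for the Poisson two-sample problem on $\T^q$ is studied under the null hypothesis, when the dimension $q$ diverges together with the expected sample size $R$ and the resolution level $j$. The common density is a tensor power of a fixed square-integrable density with non-zero first Fourier coefficient, and the needlet window satisfies a log-concavity condition met by the standard one. For $q/\log R\to\infty$, the limit law is governed by $\Gamma=\gamma B^{4j+4}/q$, where $B$ is the scale parameter and $\gamma$ is explicit. It has a chi-square component if $\Gamma$ has a finite limit, is Gaussian if $1\ll\Gamma\le(1-\eps)\log R$, and is stable of index $\beta\in(0,2)$, after renormalization, if $\Gamma/\log R\to4/\beta^2$. Asymptotic normality is thus confined to about $\log\log R/(4\log B)$ levels, and fourth moment bounds need at least the square of the critical sample size, to first order in the exponent. In the wider range $\log R=O(q)$, and for $B^{4j}\gg q$, the exponent of the critical sample size is the relative entropy of a squared theta function.
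\end{abstract}
\subjclass[2020]{60F05, 60G55, 60E07, 62G10, 62G20.}
\keywords{Two-sample problem; $U$-statistics; Poisson processes; needlets; high dimension; theta functions; stable laws.}
\maketitle

\section{Introduction}

\noindent The purpose of this paper is to determine how far the central limit theorem of Bourguin and Durastanti \cite{BD} extends when the dimension of the torus is large. Let $\T=\mathbb R/2\pi\Z$ carry its normalized Haar measure, and let $\eta_1,\eta_2$ be independent Poisson processes on $\T^q$. Under the null hypothesis of the two-sample problem, which is in force throughout, both have intensity $Rf$, where $f$ is a probability density. The statistic of \cite{BD} is
\begin{equation}\label{eq:U}
U_j=\sum_{k}\left[\Big(\int\psi_{j,k}\,d(\eta_1-\eta_2)\Big)^2-\int\psi_{j,k}^2\,d(\eta_1+\eta_2)\right],\qquad \widetilde U_j=\frac{U_j}{\sqrt{\Var U_j}}.
\end{equation}
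The toroidal needlets $\psi_{j,k}$ are built from a scale parameter $B>1$, a smooth window $b\ge0$ supported in $[B^{-1},B]$, and an exact cubature rule. The only fact needed about them is that $\sum_k\psi_{j,k}(x)\psi_{j,k}(y)$ is a positive multiple of
\begin{equation}\label{eq:K}
K(x,y)=\sum_{n\in\Z^q}b^2\big(B^{-j}|n|\big)e^{i\langle n,x-y\rangle},
\end{equation}
see \cite[Lemma 4.2]{BD}.

For fixed $q$ and a family of product densities, \cite[Theorem 1.4(ii)]{BD} gives a Gaussian limit as $j\to\infty$ under a hypothesis that includes $B^{jq}=o(R^2)$. This hypothesis cannot be met once $q$ is of order $\log R$ or more. It is shown below that a Gaussian limit nevertheless survives in arbitrarily high dimension, but only on a short range of levels, and both ends of that range are located.

The proofs rest on a factorization of $K$ as a product of $q$ theta functions times a remainder that is bounded in a suitable $L^r$ norm (Lemma \ref{lem:factor}). The variance of $U_j$ is then seen to come from a set of pairs of points whose probability is given by a relative entropy. The upper threshold is reached when the sample ceases to contain such pairs.

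\subsection{An overview of earlier work}
Kernel tests for the Poisson two-sample problem are studied in \cite{FLR}. The normal approximations for needlet statistics in \cite{BDMP,BD,BD2} concern a fixed manifold and use the Stein--Malliavin bounds of \cite{PSTU}. These bounds were later recast as fourth moment theorems \cite{DP,DVZ,Zh}. Theorem \ref{thm:phases}(v) exhibits a Gaussian regime in which the fourth moment diverges.

Kernel two-sample statistics in growing dimension are treated in \cite{GS,HLDG,YZ}. Those papers give sufficient conditions, in terms of moments, for approximation by a Gaussian variable or by a Gaussian quadratic form. We are not aware of a result for \eqref{eq:U} in growing dimension, nor of a sharp threshold in the sample size of the kind proved here.

Several ideas come from elsewhere. The passage from Gaussian to stable limits, with a partial loss of variance at the critical point, is known for sums of \emph{independent} random exponentials, as in the random energy model \cite{BKL,BBM}. Relative entropy determines the critical sample size in importance sampling \cite{CD}. Theta functions and saddle points are used to count lattice points in high-dimensional balls in \cite{MO}. Stable limits of $U$-statistics are derived from Poisson approximation in \cite{DDMS,DST}. The additional work here is to control the oscillating sum \eqref{eq:K} under a non-uniform law, and the dependence between pairs that share a point. This dependence produces the lower threshold, which has no counterpart for independent summands.

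\subsection{Main results}
All limits are taken along sequences $(R,q,j)$ with $R\to\infty$ and $j\to\infty$, while $B$ and $b$ stay fixed. Write
\[
L=B^{2j+2}
\]
for the squared outer radius of the frequencies in \eqref{eq:K}. Two assumptions are made.

\begin{condition}\label{c:f}
One has $f(x)=\prod_{m=1}^qg(x_m)$, where $g\in L^2(\T)$ is a fixed probability density with $\widehat g(1)\ne0$.
\end{condition}

\begin{condition}\label{c:b}
The function $W(u)=b^2(B\sqrt u)$ is positive and log-concave on $[u_0,1)$ for some $u_0\in(0,1)$.
\end{condition}

\begin{remark}
The product densities of \cite[Condition 1.2]{BD} correspond to $\widehat g(n)=(1+|n|)^{-\alpha}$, and satisfy Condition \ref{c:f} for all $\alpha>1/2$. For the standard window, built from a primitive of $\exp(-1/(1-t^2))$ (see \cite[Chapter 10]{MP}), one has $W(u)=\int_u^1\exp(-c/(1-v)+w(v))\,dv$ near $u=1$, with $c>0$ and $w$ smooth up to $1$. The integrand is log-concave near $1$, so Condition \ref{c:b} holds.
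\end{remark}

Let $X,X'$ be independent with density $g$. For $0<a<1$, put
\[
\vartheta_a(t)=\sum_{n\in\Z}a^{n^2}e^{int},\qquad Q(a)=\E\,\vartheta_a(X-X')^2 .
\]
Given $\lambda>0$, the equation $aQ'(a)=2\lambda Q(a)$ has a unique solution $a$ (Lemma \ref{lem:exp}). With this $a$, define
\[
\mathsf h(\lambda)=\E\left[\frac{\vartheta_a(X-X')^2}{Q(a)}\log\frac{\vartheta_a(X-X')^2}{Q(a)}\right],\qquad\text{and set}\qquad \mathcal H=q\,\mathsf h(L/q).
\]
Below, $Z,Z'$ are independent standard Gaussian variables, $\Phi$ is their distribution function and $d_W$ is the Wasserstein distance. The letters $c,C$ denote positive constants that do not change along the sequence considered.

\begin{theorem}\label{thm:entropy}
Assume Conditions \ref{c:f} and \ref{c:b}, $\log R=O(q)$ and $L^2/q\to\infty$. Then $\mathcal H\to\infty$, and the following hold.
\begin{enumerate}[(i)]
\item If $\liminf 2\log R/\mathcal H>1$, then $d_W(\widetilde U_j,Z)\le Ce^{-c\mathcal H}$.
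\item If $\limsup 2\log R/\mathcal H<1$, then $\widetilde U_j\to0$ in probability.
\end{enumerate}
\end{theorem}

When $q$ is much larger than $\log R$, the threshold is explicit and the limit laws on both sides can be identified. Let $\Sigma$ be the covariance matrix of $(\cos X,\sin X)$, and set
\[
\sigma^2=\Var\cos(X-X'),\qquad \gamma=\frac{\sigma^2}{|\widehat g(1)|^4},\qquad \omega=\frac{\tr\Sigma^2}{\sigma^2}\in(0,1],\qquad \Gamma=\frac{\gamma L^2}{q}.
\]

\begin{theorem}\label{thm:phases}
Assume Conditions \ref{c:f} and \ref{c:b}, and $q/\log R\to\infty$.
\begin{enumerate}[(i)]
\item If $\Gamma\to\Gamma_\infty\in[0,\infty)$, then
\[
\widetilde U_j\cvlaw e^{-\omega\Gamma_\infty/2}\,\frac{Z^2-1}{\sqrt2}+\sqrt{1-e^{-\omega\Gamma_\infty}}\;Z' .
\]
\item If $\Gamma\to\infty$ and $\limsup\Gamma/\log R<1$, then $d_W(\widetilde U_j,Z)\le Ce^{-c\Gamma}$.
\item Let $\Gamma/\log R\to1$. There is $\Gamma^*\sim\Gamma$, depending on $(q,j)$ but not on $R$, such that $\widetilde U_j\cvlaw\sqrt{\Phi(y)}\,Z$ whenever $(\log R-\Gamma^*)/\sqrt\Gamma\to y\in[-\infty,\infty]$.
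\item If $\liminf\Gamma/\log R>1$, then $\widetilde U_j\to0$ in probability. If $\Gamma/\log R\to4/\beta^2$ with $0<\beta<2$, then a deterministic multiple of $U_j$ converges in law to the stable distribution with characteristic function $e^{-|s|^\beta}$.
\item If $\Gamma/\log R$ has a limit in $(1/2,\infty)$, then $\E\,\widetilde U_j^4\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
The limit in (i) has a positive third moment. So, in the setting of Theorem \ref{thm:phases}, $\widetilde U_j\cvlaw Z$ forces $1\ll\Gamma\le(1+o(1))\log R$. Each new level multiplies $\Gamma$ by $B^4$. The admissible levels therefore lie in an interval of length $\log\log R/(4\log B)+o(1)$, which starts at $\log q/(4\log B)+O(1)$.

The critical sample size is $R=e^{(1+o(1))\Gamma}$. By (v) and its proof, the fourth moment and the $L^4$ term in the bound of \cite[Proposition 2.6]{BD} both diverge until $R$ reaches $e^{(2-o(1))\Gamma}$. No sharper evaluation of that bound can cover the whole Gaussian range.
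\end{remark}

\begin{remark}
For $\widehat g(n)=(1+|n|)^{-\alpha}$,
\[
\gamma=\tfrac12\big(16^\alpha+(16/9)^\alpha\big)-1 .
\]
The fixed-dimensional bounds of \cite{BD} improve with $\alpha$ until $\alpha=1$ and are constant afterwards. In contrast, for $\sqrt q\ll L\ll q$, the critical sample size increases with $\alpha$ on all of $(1/2,\infty)$.

The uniform density, the isotropic densities of \cite[Condition 1.1]{BD} and the range $q=o(\log R)$ are not treated here.
\end{remark}

\subsection{Plan of the paper}
Section \ref{s:back} fixes notation and quotes the approximation theorems used. The main results are proved in Section \ref{s:main}. They rely on four deterministic lemmas, proved in Section \ref{s:aux}.

\section{Background and notation}\label{s:back}

\subsection{Double Poisson integrals with random signs}
Put $N=2R$. The points $x_i$ of $\eta_1+\eta_2$ form a Poisson process of intensity $Nf$. The signs $\varepsilon_i=\pm1$ recording their sample of origin are independent and symmetric. Let $\sP(dx,dy)=f(x)f(y)\,dx\,dy$, and let $\norm\cdot$ be the norm of $L^2(\sP)$. A bounded symmetric kernel $k$ is also viewed as an operator on $L^2(f\,dx)$, with norm $\norm k_{\rm op}$. Set
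\[
U(k)=\sum_{i\ne i'}\varepsilon_i\varepsilon_{i'}k(x_i,x_{i'}),\qquad T(k)=\frac{U(k)}{\sqrt2N}.
\]
As the signs are centered, $U(k)$ is a double Wiener--It\^o integral on $\T^q\times\{\pm1\}$. Mecke's formula gives
\begin{equation}\label{eq:basic}
\E\,T(k)^2=\norm k^2,\qquad \Prob(U(k)\ne0)\le\tfrac12N^2\,\sP(k\ne0).
\end{equation}
In particular, $\widetilde U_j=T(K/\norm K)$. Splitting $k$ according to whether $|k|\le1$ yields
\begin{equation}\label{eq:small}
\Prob(|U(k)|>\delta)\le2N^2\delta^{-2}\int\min(1,k^2)\,d\sP,\qquad0<\delta\le1.
\end{equation}
In the diagram formula for the fourth cumulant, the signs remove every multigraph with a vertex of odd degree. There remain the $4$-cycle, two adjacent double edges and the quadruple edge, so that
\begin{equation}\label{eq:cum}
\cum T(k)=12\tr k^4+\frac{12}N\int\Big(\int k(x,y)^2f(y)\,dy\Big)^2f(x)\,dx+\frac2{N^2}\int k^4\,d\sP .
\end{equation}
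Here $\tr k^4$ refers to the fourth power of the operator, and lies between $0$ and $\norm k_{\rm op}^2\norm k^2$.

\subsection{Normal and Poisson approximation}

\begin{proposition}[\cite{DVZ}]\label{p:normal}
A multiple Poisson integral $I$ with variance $v^2>0$ and finite fourth moment satisfies $d_W(I,vZ)\le Cv^{-1}\sqrt{\cum I}$, with $C$ absolute. If a sequence of vectors of multiple Poisson integrals of fixed orders has convergent covariance matrices, and the fourth cumulant of each component tends to zero, then it converges in law to the centered Gaussian vector with the limiting covariance.
\end{proposition}

The next statement follows from \cite[Theorem 3.1]{DST}, applied to the point process of the non-zero values $\varepsilon_i\varepsilon_{i'}k(x_i,x_{i'})$, $i<i'$, and to the Poisson process with the same intensity.

\begin{proposition}\label{p:poisson}
For every real $s$, with $C$ absolute,
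\[
\Big|\E e^{isU(k)/2}-\exp\Big(-\frac{N^2}2\int(1-\cos sk)\,d\sP\Big)\Big|\le CN^3\int\Big(\int\one_{\{k(x,y)\ne0\}}f(y)\,dy\Big)^2f(x)\,dx .
\]
\end{proposition}

\subsection{Theta functions and tilted laws}
The density $p$ of $X-X'$ has Fourier coefficients $p_n=|\widehat g(n)|^2\ge0$. They are summable, and $p_1=\E\cos(X-X')>0$. For complex $|z|<1$ and real $t$, Jacobi's triple product reads
\[
\vartheta_z(t)=\sum_{n\in\Z}z^{n^2}e^{int}=\prod_{m\ge1}(1-z^{2m})(1+z^{2m-1}e^{it})(1+z^{2m-1}e^{-it}).
\]
Hence $\vartheta_z(t)$ never vanishes, it is positive for $z\in(0,1)$, and $\log\vartheta_z(t)=2z\cos t+O(z^2)$ is analytic in $z$, with bounds uniform in $t$ on compact subsets of the disc.

For $0<\beta\le4$, let $Q_\beta(a)=\E\,\vartheta_a(X-X')^\beta$, so that $Q_2=Q$. Define on $\T^2$
\[
\nu_{a,\beta}(dx,dy)=\frac{\vartheta_a(x-y)^\beta}{Q_\beta(a)}\,g(x)g(y)\,dx\,dy,\qquad
\lambda_\beta(a)=\int a\,\partial_a\log\vartheta_a\,d\nu_{a,\beta}=\frac{aQ_\beta'(a)}{\beta Q_\beta(a)} .
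\]
Let $h_\beta(a)$ be the relative entropy of $\nu_{a,\beta}$ with respect to the law of $(X,X')$. Let $h_\beta^{(1)}(a)$ be that of its first marginal with respect to the law of $X$. In dimension $q$, put
\[
\bnu=\nu_{a,\beta}^{\otimes q},\qquad\Theta(x,y)=\prod_{m=1}^q\vartheta_a(x_m-y_m),\qquad D=\frac{d\bnu}{d\sP}=\frac{\Theta^\beta}{Q_\beta(a)^q},\qquad M(x)=\int D(x,y)f(y)\,dy .
\]
Under $\bnu$, the variables $\log D$ and $\log M$ have means $H=qh_\beta(a)$ and $H_1=qh^{(1)}_\beta(a)$. If $a\le a_0<1$, each is a sum of $q$ independent terms of size $O(a)$. By Hoeffding's inequality,
\begin{equation}\label{eq:hoeff}
\bnu\big(|\log D-H|>\eps qa^2\big)+\bnu\big(|\log M-H_1|>\eps qa^2\big)\le4e^{-c\eps^2qa^2}.
\end{equation}

\section{Proofs of the main results}\label{s:main}

\noindent Suppose that $\beta=2$ and $L=O(q)$, or that $\beta\in(0,4]$ and $L=o(q)$. Lemma \ref{lem:factor} then provides $a$ with $q\lambda_\beta(a)\sim L$, a number $v>0$ and an exponent $r>2$ such that
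\begin{equation}\label{eq:factor}
K=v\,\Theta F,\qquad\int F\,d\bnu=1,\qquad\norm F_{L^r(\bnu)}\le C .
\end{equation}
If $L=o(q)$ and $\beta$ is bounded away from zero, Lemma \ref{lem:exp} gives $a\sim L/(2p_1q)$ and
\begin{equation}\label{eq:asym}
\Var_{\bnu}\log\Theta\sim4\sigma^2qa^2\sim\Gamma,\qquad H\sim\tfrac12\beta^2\Gamma,\qquad H_1=\big(\tfrac{1-\omega}2+o(1)\big)H .
\end{equation}
Throughout this section $k=K/\norm K$. When $\beta=2$, write $G=\sqrt D$. Then $k=GF/\norm F_{L^2(\bnu)}$, and so $|k|\le G|F|$. By Lemma \ref{lem:factor}(b),
\begin{equation}\label{eq:kG}
\norm{k-G}\to0\qquad\text{if }L=o(q).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
By Lemma \ref{lem:exp}, $\mathsf h$ is continuous and positive, $\mathsf h(\lambda)\sim2\gamma\lambda^2$ at $0$, and $\mathsf h(\lambda)\to\infty$ at infinity. Thus $\mathcal H\to\infty$. In case (i), $\mathcal H=O(q)$ forces $L=O(q)$. In case (ii) one may argue along subsequences, and those with $L/q\to\infty$ are settled by Lemma \ref{lem:large} and \eqref{eq:basic}. So assume $L=O(q)$, and use \eqref{eq:factor} with $\beta=2$.

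Lemma \ref{lem:exp} gives $H\sim\mathcal H$, $H\asymp qa^2$ and $H_1\le(\frac12-\delta)H$ for a fixed $\delta>0$. For small $\eps>0$, define the symmetric set
\begin{equation}\label{eq:A}
A=\big\{|\log D-H|\le\eps H,\ \ M(x)\vee M(y)\le e^{(1/2-\delta+\eps)H}\big\}.
\end{equation}
By \eqref{eq:hoeff}, $\bnu(A^c)\le Ce^{-cH}$. By H\"older's inequality, every measurable set $E$ satisfies
\begin{equation}\label{eq:contig}
\norm{k\one_E}^2\le\int_EF^2\,d\bnu\le C\,\bnu(E)^{1-2/r}.
\end{equation}

In case (ii), $\sP(A)\le e^{-(1-\eps)H}=o(N^{-2})$ for small $\eps$, while $\norm{k\one_{A^c}}\to0$. The claim follows from \eqref{eq:basic}.

In case (i), note that $G\le De^{-(1-\eps)H/2}$ on $A$. Hence, for all $x$,
\begin{equation}\label{eq:rows}
\int G^2\one_A\,f(y)\,dy\le e^{(1/2-\delta+\eps)H},\qquad\int G\one_A\,f(y)\,dy\le e^{(-\delta+2\eps)H}.
\end{equation}
Let $k'=k\one_A\one_{\{|F|\le e^{\eps H}\}}$. Markov's inequality and \eqref{eq:contig} give $\norm{k-k'}\le Ce^{-cH}$. Moreover $|k'|\le e^{\eps H}G\one_A$. Schur's test and \eqref{eq:rows} therefore give $\norm{k'}_{\rm op}\le e^{(-\delta+3\eps)H}$. Since $\norm{k'}\le1$, \eqref{eq:cum} yields
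\[
\cum T(k')\le12e^{(-2\delta+6\eps)H}+12N^{-1}e^{(1/2-\delta+3\eps)H}+2N^{-2}e^{(1+3\eps)H}.
\]
For small $\eps$ this is at most $Ce^{-cH}$. By Proposition \ref{p:normal},
\[
d_W(T(k),Z)\le2\norm{k-k'}+d_W\big(T(k'),\norm{k'}Z\big)\le Ce^{-cH}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phases}]
If $\Gamma=O(\log R)$, then $L=o(q)$. If $L=o(q)$, then $\mathcal H\sim2\Gamma$. If $L/q$ is bounded below, then $\mathcal H\ge cq\gg\log R$. Thus (ii) and the first claim of (iv) follow from Theorem \ref{thm:entropy}. In all the remaining claims, $L=o(q)$.

\smallskip
\noindent\emph{Part (i).} Take $\beta=2$. By \eqref{eq:kG} it suffices to study $T(G)$. The kernel $G$ is the $q$-th tensor power of
\[
G_1(x,y)=\vartheta_a(x-y)/\sqrt{Q(a)}=1+2a(\cos(x-y)-p_1)+O(a^2).
\]
This kernel is positive and positive semidefinite. Its eigenvalues $\mu_1\ge\mu_2\ge\cdots\ge0$ on $L^2(g\,dx)$ satisfy $\sum\mu_i^2=1$, and $\mu_1=1-O(a^2)$ by testing on constants. Let $\varphi\ge0$ be a unit eigenfunction for $\mu_1$. The eigenvalue equation shows that $\varphi=1+O(a)$ uniformly.

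The number $1-\mu_1^2$ is the squared Hilbert--Schmidt distance from $G_1$ to the kernels of rank one. Use the decomposition $\cos(x-y)=p_1+c_1(x)+c_1(y)+c_2(x,y)$ of \eqref{eq:hd}. Subtracting $(1+2ac_1)\otimes(1+2ac_1)$ from $G_1$ leaves $2ac_2+O(a^2)$, which bounds the distance from above. Centering $G_1-\mu_1\varphi\otimes\varphi$ in each variable also leaves $2ac_2+O(a^2)$, which bounds it from below. Therefore
\[
1-\mu_1^2=4\omega\sigma^2a^2+O(a^3),\qquad\mu_1^{2q}\to e^{-\omega\Gamma_\infty}.
\]

Write $G=\mu_1^q\,\Psi\otimes\Psi+G'$ with $\Psi=\varphi^{\otimes q}$. Then $\norm{G'}^2=1-\mu_1^{2q}$ and $\norm{G'}_{\rm op}\le\mu_2=O(a)$. A function equal to $1+O(a)$ with unit second moment has fourth moment $1+O(a^2)$. As $qa^2=O(1)$, the fourth moments of $\Psi$, $G$ and $G'$ are bounded. So $\cum T(G')\to0$ by \eqref{eq:cum}. The single integral $I=N^{-1/2}\sum_i\varepsilon_i\Psi(x_i)$ has variance $1$ and fourth cumulant $O(1/N)$, and is orthogonal to $T(G')$. By Proposition \ref{p:normal},
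\[
(I,T(G'))\cvlaw\big(Z,\sqrt{1-e^{-\omega\Gamma_\infty}}\,Z'\big).
\]
Finally, $\sqrt2\,T(\Psi\otimes\Psi)=I^2-N^{-1}\sum_i\Psi(x_i)^2$, where the subtracted term has mean $1$ and variance $O(1/N)$.

\smallskip
\noindent\emph{Part (iii).} Take $\beta=2$ and $\Gamma^*=H/2$. Again it suffices to study $T(G)$. By \eqref{eq:asym} and Lindeberg's theorem, $(\log G-\Gamma^*)/\sqrt\Gamma$ is asymptotically standard Gaussian under $\bnu=G^2\,\sP$. Put $N_\pm=N\exp(\pm\Gamma^{1/4})$ and $k'=G\one_A\one_{\{G\le N_-\}}$, with $A$ as in \eqref{eq:A} and $\eps<\delta/2$. One has
\[
\sP(G>N_+)\le N_+^{-2}=o(N^{-2}),\qquad\bnu(A^c)+\bnu(N_-<G\le N_+)\to0,\qquad\norm{k'}^2\to\Phi(y).
\]
Thus $T(G)-T(k')\to0$ in probability, by \eqref{eq:basic}. Since $N=e^{(1/2+o(1))H}$ and $k'\le N_-$, relations \eqref{eq:rows} and \eqref{eq:cum} give $\cum T(k')\to0$. Proposition \ref{p:normal} concludes.

\smallskip
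\noindent\emph{Part (iv), stable limit.} Apply \eqref{eq:factor} with an exponent $\beta'$ near $\beta$, and put $\varsigma^2=\Var_{\bnu}\log\Theta$. By Lemma \ref{lem:factor}, $H$ and $\varsigma$ are continuous in $\beta'$. By \eqref{eq:asym}, $\log(N^2e^{-H}/\varsigma)=\frac12(\beta^2-\beta'^2+o(1))\Gamma$. The intermediate value theorem therefore provides $\beta'\to\beta$ with
\[
\tfrac12N^2e^{-H}=\sqrt{2\pi}\,\varsigma .
\]
Let $S=\log\Theta-\int\log\Theta\,d\bnu$. Then $D=e^{H+\beta'S}$, the kernel $\kappa=e^SF$ is a positive multiple of $K$, and
\begin{equation}\label{eq:tilt}
\tfrac12N^2\,d\sP=\sqrt{2\pi}\,\varsigma\,e^{-\beta'S}\,d\bnu .
\end{equation}

Under $\bnu$, the summands of $S$ are $O(a)$ and have variance of order $a^2$. The Berry--Esseen error is thus $O(q^{-1/2})$, which is $o(1/\varsigma)$ because $\varsigma^2\sim\Gamma=o(q)$. Hence, for every bounded interval $E$,
\begin{equation}\label{eq:llt}
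\sqrt{2\pi}\,\varsigma\,\bnu(S\in E)\to|E|.
\end{equation}
Likewise, the part of $S$ coming from either half of the coordinates falls in any unit interval with probability at most $C/\varsigma$. So the measures $\bnu_l=\varsigma\one_{\{l\le S<l+1\}}\bnu$, $l\in\Z$, have bounded mass and satisfy the hypothesis of Lemma \ref{lem:factor}(b) with one constant. It follows that
\begin{equation}\label{eq:slab}
\sup_l\int(F-1)^2\,d\bnu_l\to0 .
\end{equation}

Let $A'=\{M(x)\vee M(y)\le e^{(1/2-\omega/4)H}\}$. By \eqref{eq:hoeff} and \eqref{eq:asym}, $\varsigma\,\bnu(A'^c)\to0$. For a fixed integer $J\ge1$, put $\kappa_J=e^S\one_{A'}\one_{\{|S|\le J\}}$. By \eqref{eq:tilt} and \eqref{eq:slab}, the set $\{|S|\le J\}$ contributes $o(1)$ to $N^2\int\min(1,(\kappa-\kappa_J)^2)\,d\sP$. Its complement contributes at most
\[
C\sum_{l\ge J}e^{-\beta'l}+C\sum_{l<-J}e^{(2-\beta')l}.
\]
By \eqref{eq:small}, $U(\kappa)-U(\kappa_J)$ tends to zero in probability when one passes to the limit along the sequence and then lets $J\to\infty$.

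Where $\kappa_J\ne0$, one has $D\ge e^{H-2J}$. Since $N=e^{(1/2+o(1))H}$,
\[
N\sup_x\int\one_{\{\kappa_J(x,y)\ne0\}}f(y)\,dy\le Ne^{2J-H}e^{(1/2-\omega/4)H}\to0 .
\]
Also $N^2\sP(\kappa_J\ne0)=O(1)$, by \eqref{eq:tilt} and \eqref{eq:llt}. The error in Proposition \ref{p:poisson} therefore vanishes, and the same two relations give
\[
\E e^{isU(\kappa_J)/2}\to\exp\Big(-\int_{-J}^J\big(1-\cos(se^u)\big)e^{-\beta u}\,du\Big).
\]
As $J\to\infty$, the right side tends to $\exp(-c_\beta|s|^\beta)$ with $0<c_\beta<\infty$. This proves (iv).

\smallskip
\noindent\emph{Part (v).} Use \eqref{eq:factor} with $\beta=4$. Jensen's inequality gives $\int K^4d\sP\ge v^4Q_4(a)^q$, and Lemma \ref{lem:factor}(c) gives $\norm K^2\le v^2Q_2(a)^qe^{o(\Gamma)}$. By Lemma \ref{lem:exp} and \eqref{eq:asym},
\[
\int k^4\,d\sP\ge\big(Q_4(a)/Q_2(a)^2\big)^qe^{-o(\Gamma)}=e^{(4-o(1))\Gamma}.
\]
The last term of \eqref{eq:cum} diverges, and the other two are non-negative.
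\end{proof}

\section{Auxiliary results}\label{s:aux}

\noindent Conditions \ref{c:f} and \ref{c:b} are assumed in this section. The first lemma collects one-dimensional computations.

\begin{lemma}\label{lem:exp}
\begin{enumerate}[(a)]
\item As $a\to0$, uniformly in $\beta\in(0,4]$, one has $\lambda_\beta(a)=2p_1a+O(a^2)$ and $\lambda_\beta'(a)=2p_1+O(a)$. Up to errors $O(a^3)$,
\[
\Var_{\nu_{a,\beta}}\log\vartheta_a=4\sigma^2a^2,\quad h_\beta=2\beta^2\sigma^2a^2,\quad h^{(1)}_\beta=(1-\omega)\beta^2\sigma^2a^2,\quad\log\frac{Q_4}{Q_2^2}=16\sigma^2a^2 .
\]
\item The map $\lambda_2$ is an increasing bijection from $(0,1)$ onto $(0,\infty)$, and $h_2(a)\to\infty$ as $a\to1$. For each $a_0<1$ there is $\delta>0$ such that, on $(0,a_0]$, one has $\lambda_2\asymp a$, $h_2\asymp a^2$ and $h_2^{(1)}\le(\frac12-\delta)h_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e(x)=(\cos x,\sin x)$ and $\bar e=\E\,e(X)$. With $c_1(x)=\langle e(x)-\bar e,\bar e\rangle$ and $c_2(x,y)=\langle e(x)-\bar e,e(y)-\bar e\rangle$, one has the orthogonal decomposition
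\begin{equation}\label{eq:hd}
\cos(x-y)=p_1+c_1(x)+c_1(y)+c_2(x,y),\qquad\E c_2^2=\tr\Sigma^2=\omega\sigma^2,\qquad\E c_1^2=\tfrac{1-\omega}2\sigma^2 .
\end{equation}
The relative density of $\nu_{a,\beta}$ is $1+2\beta a(\cos(x-y)-p_1)+O(a^2)$, and that of its marginal is $1+2\beta ac_1(x)+O(a^2)$. A relative density $1+u$ with $u$ small has entropy $\frac12\E u^2+O(\norm u_\infty^3)$. Moreover, $Q_4/Q_2^2$ is the second moment of the relative density of $\nu_{a,2}$. Together with the analytic expansion of $\log\vartheta_a$, these facts give (a).

The function
\[
Q_2(a)=\sum_{n,n'\in\Z}a^{n^2+n'^2}p_{n-n'}
\]
is a power series with non-negative coefficients. It is at least $\sum_na^{2n^2}$, so it diverges as $a\to1$. Hence $\lambda_2$ is strictly increasing and unbounded. The function $\vartheta_a$ is the heat kernel of the circle, and stays bounded outside any neighborhood of $0$. So, as $a\to1$, the measure $\nu_{a,2}$ concentrates near the diagonal, which is a null set for $(X,X')$. This gives $h_2\to\infty$.

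The difference $h_2-2h_2^{(1)}$ is the mutual information of $\nu_{a,2}$. It vanishes only if $\vartheta_a(x-y)$ has rank one on $L^2(g\,dx)$. This is impossible, since as an operator it dominates $1\otimes1+2a\cos\otimes\cos$. By continuity and (a), $h_2-2h_2^{(1)}\ge ca^2$ on $(0,a_0]$, and the remaining claims follow.
\end{proof}

The next estimate shows that the theta function loses mass when $a$ is rotated off the positive axis, even in a norm stronger than $L^2$. For $\zeta=s+i\phi$, let $\rho_\zeta=\vartheta_{ae^\zeta}/\vartheta_a$, viewed as a function of $x-y$.

\begin{lemma}\label{lem:rot}
There are $s_0,c,C>0$ such that
\[
\norm{\rho_{s+i\phi}}_{L^r(\nu_{a,\beta})}\le\exp\big(\lambda_\beta(a)s+Cas^2-ca\phi^2\big),\qquad|s|\le s_0,\ |\phi|\le\pi,
\]
in each of the following cases:
\begin{enumerate}[(A)]
\item $\beta=2$, $a\le a_0<1$, and $r>2$ is close enough to $2$ in terms of $a_0$ and $g$;
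\item $\beta\in(0,4]$, $r\in[2,8]$, and $a$ is small enough in terms of $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $\log|\rho_{s+i\phi}|$ and $|\rho_{s+i\phi}|^r-1$ vanish at $s=\phi=0$ and are even in $\phi$. Their derivatives in $(s,\phi)$ of order at most three are $O(a)$. Taylor's formula and the definition of $\lambda_\beta$ give
\[
\int|\rho_{s+i\phi}|^r\,d\nu_{a,\beta}=\int|\rho_{i\phi}|^r\,d\nu_{a,\beta}+r\lambda_\beta(a)s+O(as^2+a|s|\phi^2).
\]
For small $s_0$, it is therefore enough to show that $\int|\rho_{i\phi}|^rd\nu_{a,\beta}\le1-ca\phi^2$.

In case (A), since all $p_n$ are non-negative,
\[
\int|\rho_{i\phi}|^2\,d\nu_{a,2}=\frac1{Q_2(a)}\sum_{n,n'}a^{n^2+n'^2}p_{n-n'}\cos\big((n^2-n'^2)\phi\big)\le1-\frac{ap_1(1-\cos\phi)}{Q_2(a)} .
\]
As $\log|\rho_{i\phi}|=O(a\phi^2)$, one has $|\rho_{i\phi}|^r\le|\rho_{i\phi}|^2+C(r-2)a\phi^2$ for $2\le r\le3$. Now take $r-2$ small.

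In case (B), $\log|\rho_{i\phi}(t)|=-2a(1-\cos\phi)\cos t+O(a^2\phi^2)$. The integral thus equals $1-2rap_1(1-\cos\phi)+O(a^2\phi^2)$, which suffices.
\end{proof}

The factorization used in Section \ref{s:main} can now be proved.

\begin{lemma}\label{lem:factor}
Let $L\to\infty$. Assume that $\beta=2$ and $L=O(q)$, or that $L=o(q)$ and $\beta\in(0,4]$, where $\beta$ may vary along the sequence. Then, eventually, there is $a=a(q,j,\beta)$, continuous in $\beta$, with $q\lambda_\beta(a)\sim L$ and the following properties.
\begin{enumerate}[(a)]
\item The factorization \eqref{eq:factor} holds for some $v>0$ and a fixed $r>2$.
\item Let $L=o(q)$. Split the $q$ pairs of coordinates into two blocks, of sizes $\lfloor q/2\rfloor$ and $\lceil q/2\rceil$. If the marginal of a measure $\bnu'$ on each block is at most $C_0$ times that of $\bnu$, then $\norm{F-1}_{L^2(\bnu')}\le Ca^{1/12}$, where $C$ depends on $\bnu'$ only through $C_0$. In particular this holds for $\bnu'=\bnu$.
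\item If $L=o(q)$, then $\norm F_{L^2(\nu_{a,2}^{\otimes q})}\le C\exp(C\Gamma/\sqrt L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the saddle point.} For $u\in[u_0,1)$, define $a(u)$ by $q\lambda_\beta(a(u))=uL$, taking the small solution when $L=o(q)$. By Lemma \ref{lem:exp}, $a(u)$ is increasing, bounded away from $1$, and of order $L/q$. Consider
\[
u\mapsto(\log W)'(u)-L\log a(u).
\]
This function is continuous and strictly decreasing. It tends to $-\infty$ as $u\to1$, because $W(1)=0$. At each fixed $u$ it is eventually positive. So it has a unique zero $u^*$, which is continuous in $\beta$ and tends to $1$. Put
\[
a=a(u^*),\qquad\ell_0=u^*L=q\lambda_\beta(a),\qquad v_\ell=W(\ell/L)\,a^{-\ell}.
\]
As a function of real $\ell$, $v_\ell$ is non-decreasing on $[u_0L,\ell_0]$ and non-increasing afterwards. Also $v_\ell\le Cv_{u_0L}$ for $\ell\le u_0L$. Summing over integers $\ell\ge0$, one gets
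\begin{equation}\label{eq:uni}
L^{-1/2}\sum_\ell v_\ell\,e^{-|\ell-\ell_0|/(2\sqrt L)}\le CV,\qquad\text{where }V=L^{-1/2}\sum_{|\ell-\ell_0|\le\sqrt L}v_\ell>0 .
\end{equation}

\emph{Step 2: a single shell.} Let $P_\ell(x,y)=\sum_{|n|^2=\ell}e^{i\langle n,x-y\rangle}$ and $F_\ell=a^\ell P_\ell/\Theta$, so that $K=\Theta\sum_\ell v_\ell F_\ell$. Since $\sum_\ell z^\ell P_\ell=\prod_m\vartheta_z(x_m-y_m)$, Cauchy's formula gives, for small real $s$,
\begin{equation}\label{eq:cauchy}
F_\ell=\frac1{2\pi}\int_{-\pi}^\pi e^{-\ell(s+i\phi)}\,\Pi_{s+i\phi}\,d\phi,\qquad\Pi_\zeta=\prod_{m=1}^q\rho_\zeta(x_m-y_m).
\end{equation}
Take $s=\pm L^{-1/2}$, with the sign of $\ell-q\lambda_\beta(a)$. As $qa\asymp L$, Minkowski's inequality and Lemma \ref{lem:rot} yield
\begin{equation}\label{eq:shell}
\norm{F_\ell}_{L^r(\bnu)}\le CL^{-1/2}\exp\big(-|\ell-q\lambda_\beta(a)|/\sqrt L\big).
\end{equation}

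\emph{Step 3: the mean.} Let $\chi(\phi)=\int\rho_{i\phi}\,d\nu_{a,\beta}$. Then $|\chi(\phi)|\le e^{-ca\phi^2}$ on $[-\pi,\pi]$ and $\chi(-\phi)=\overline{\chi(\phi)}$. Near $0$,
\[
\log\chi(\phi)=i\lambda_\beta(a)\phi-\tfrac12\tau\phi^2+O(a|\phi|^3),
\]
where $\tau$ is real and $O(a)$. The bound on $|\chi|$ forces $\tau\ge2ca$, so $q\tau\asymp L$. Integrate \eqref{eq:cauchy} with $s=0$ against $\bnu$, and rescale $\phi$ by $\sqrt L$. Dominated convergence gives, uniformly in $\ell$,
\[
\int F_\ell\,d\bnu=(2\pi q\tau)^{-1/2}e^{-(\ell-\ell_0)^2/(2q\tau)}+o(L^{-1/2}).
\]
The error is also $O(L^{-1/2}e^{-|\ell-\ell_0|/\sqrt L})$, by \eqref{eq:shell}. Taking the geometric mean of the two bounds and using \eqref{eq:uni}, one finds
\[
v:=\sum_\ell v_\ell\int F_\ell\,d\bnu\ge cV .
\]
Set $F=v^{-1}\sum_\ell v_\ell F_\ell$. Then (a) follows from \eqref{eq:shell} and \eqref{eq:uni}.

For (c), apply \eqref{eq:shell} with the same $a$ and with $2$ in place of $\beta$. The center then moves by $q|\lambda_2(a)-\lambda_\beta(a)|=O(qa^2)=O(\Gamma)$, which costs the stated factor.

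\emph{Step 4: proof of (b).} Case (B) of Lemma \ref{lem:rot} applies. Write $\Pi_\zeta=\Pi'_\zeta\Pi''_\zeta$ according to the two blocks, and let $\norm\cdot_r$ denote the norm of $L^r(\bnu)$. If $Y'$ and $Y''$ depend on the first and second block respectively, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:blocks}
\norm{Y'Y''}_{L^2(\bnu')}\le C\norm{Y'}_4\norm{Y''}_4 .
\end{equation}
Hence \eqref{eq:shell} also holds in $L^2(\bnu')$. Since $\rho_{i\phi}=1+O(a|\phi|)$, independence and Lemma \ref{lem:rot} give
\[
\Var_{\bnu}\Pi'_{i\phi}\le Cqa^2\phi^2e^{-cL\phi^2}\le Cae^{-c'L\phi^2},\qquad\norm{\Pi'_{i\phi}}_8\le e^{-cL\phi^2}.
\]
By the interpolation inequality $\norm\cdot_4\le\norm\cdot_2^{1/3}\norm\cdot_8^{2/3}$, the centered version of $\Pi'_{i\phi}$ has $L^4(\bnu)$ norm at most $Ca^{1/6}e^{-cL\phi^2}$. The same holds for $\Pi''_{i\phi}$. Now \eqref{eq:blocks} and \eqref{eq:cauchy} give
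\[
\norm{\Pi_{i\phi}-\chi(\phi)^q}_{L^2(\bnu')}\le Ca^{1/6}e^{-cL\phi^2},\qquad\Big\lVert F_\ell-\int F_\ell\,d\bnu\Big\rVert_{L^2(\bnu')}\le Ca^{1/6}L^{-1/2}.
\]
Take the geometric mean of the last bound and the one from \eqref{eq:shell}, multiply by $v_\ell/v$, and sum using \eqref{eq:uni}.
\end{proof}

The last lemma deals with the levels for which $L$ is much larger than $q$.

\begin{lemma}\label{lem:large}
If $\log R=O(q)$ and $L/q\to\infty$, there are symmetric sets $E$ with $N^2\sP(E)\to0$ and $\norm{K\one_{E^c}}=o(\norm K)$.
\end{lemma}

\begin{proof}
View $K$ as a function of $\theta=x-y$, and let $w_n=W(|n|^2/L)$. Then
\[
\norm K^2=\int K^2p^{\otimes q}\,d\theta=\sum_{d\in\Z^q}\Big(\prod_mp_{d_m}\Big)\sum_{n\in\Z^q}w_nw_{n+d},
\]
and all terms are non-negative. Fix a small $\eps>0$, and choose $J$ with $\sum_{|l|\le J}p_l\ge(1-\eps)p(0)$. Keep only the terms with $\max_m|d_m|\le J$ and $1-2\eps\le|n|/\sqrt L\le1-\eps$. For these, $|d|\le J\sqrt q=o(\sqrt L)$, so $w_nw_{n+d}\ge c_\eps>0$.

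A unit cube has diameter $\sqrt q=o(\sqrt L)$, and $q\to\infty$. Comparing volumes, the retained $n$ eventually form a proportion at least $(1-2\eps)^q$ of the lattice points with $|n|^2\le L$. Since $\int K^2d\theta=\sum_nw_n^2$, it follows that eventually
\[
\norm K^2\ge(1-4\eps)^qp(0)^q\int K^2\,d\theta .
\]
Thus $E=\{p^{\otimes q}(\theta)\ge(1-5\eps)^qp(0)^q\}$ satisfies $\norm{K\one_{E^c}}=o(\norm K)$. By Markov's inequality,
\[
\sP(E)\le\Big((1-5\eps)^{-1/\eps}\int_\T\big(p/p(0)\big)^{1/\eps}p\,dt\Big)^q .
\]
One has $p(0)-p(t)\ge2p_1(1-\cos t)>0$ for $t\ne0$, so the expression in parentheses tends to $0$ with $\eps$. As $N\le e^{Cq}$, a small enough $\eps$ gives $N^2\sP(E)\to0$.
\end{proof}

\end{document}
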